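\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\A{{\mathcal A}}
\def\F{{\mathcal F}}
\def\e{\epsilon}
\def\s{\sigma}
\def\l{\lambda}
\def\one{{\mathbf 1}}

\title{Remembering the Bandwagon: exact oscillating equilibria in a finite society of conformists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can finitely many rational conformists keep reversing their majority? In the bandwagon model of Dai Pra, Sartori and Tolotti, agents pay to switch between two opinions and gain from agreeing with the others. With crowding effects and high mobility, periodic solutions of the mean field game were observed numerically, but it was not known whether they are limits of equilibria of the $N$-player game. We prove that, for crowding parameter in $(0,1)$ and throughout the high mobility regime, \emph{every} solution of the mean field game is a limit of \emph{exact} subgame perfect equilibria. This includes periodic solutions, whose oscillations last for a time exponential in $N$. The equilibria use no external signal, but agents remember one number and the time of the last switch. We also show that symmetric Markov equilibria behave differently. In the original model the stationary ones never reverse direction. When spontaneous switches occur at any positive rate, not even time-dependent ones can converge to a non-constant periodic solution.
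\end{abstract}

\begin{quote}
\textbf{Keywords:} Mean field games; Convergence problem; Equilibrium selection; Collective periodicity; Subgame perfection
\end{quote}

\section*{Introduction}

A continuum of forward-looking agents can oscillate in a constant environment, because the expectation of a reversal is enough to bring it about. Examples are known in models of search and of industrialization (see \cite{DF,Ma}) and in mean field games (see \cite{Ci,HS}). Dai Pra, Sartori and Tolotti \cite{DST} proposed a particularly simple one, in which agents have two states and only wish to be with the majority. When the cost of switching depends on crowding, they found numerical evidence of a periodic orbit above a mobility threshold. They left open its relation with the finite game, and warned that a mean field solution need not be a limit of Nash equilibria.

Later work has confirmed the warning. Mean field solutions give \emph{approximate} equilibria in great generality (see \cite{CF,La}), including the periodic solutions of an ergodic two-state game (see \cite{HS,CZ}). Exact equilibria are more selective. In the finite horizon conformist games of \cite{CDFP} and of \cite{BZ} (without spontaneous switches), an agent in the majority never leaves it, so all solutions that reverse the majority are discarded. Other selection results are in \cite{NST,DJS}. With an infinite horizon, threats of punishment can sustain exact equilibria whose limits do not solve the mean field game at all (see \cite{DGG,CR}). None of these results says whether the bandwagon cycle exists in a finite society. The master equation method of \cite{CDLL} does not help either: a cycle passes through the same distribution with two different value functions.

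We show that the cycle does exist in the finite society, provided strategies may depend on the past. Theorem~\ref{th:main} gives a geometric criterion. If the mean field system has a trapping strip extending from one consensus to the other, then all solutions in the strip are limits of exact subgame perfect equilibria. We prove this for the crowding model of \cite{DST}, and for any smooth positive mobility when there are spontaneous switches. No macroscopic punishment is involved: after every history, the effect of one agent on the utility of the others tends to zero. Theorem~\ref{th:crowd} applies the criterion to the whole high mobility regime of the crowding model. There, in contrast with \cite{CDFP,BZ}, the finite game discards no solution. To our knowledge this is the first derivation of a self-sustained cycle of a discounted mean field game from exact $N$-player equilibria.

Theorem~\ref{th:markov} concerns symmetric Markov equilibria. With spontaneous switches, a non-constant solution that is a limit of such equilibria changes direction at most once. Hence, in the high mobility regime with rare spontaneous switches, the same periodic solution is a limit of symmetric equilibria with memory and is not a limit of symmetric equilibria without it.

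Two ideas in the construction are borrowed. Using continuation utilities as state variables comes from repeated games (see \cite{APS,Sa}). Bounding the influence of one player by the variance of a bounded payoff is in the spirit of \cite{FLP,CDLL}. What is specific here is that only the \emph{difference} of the two continuation utilities is run forward in time, where the trapping strip keeps it bounded, while their mean is solved backward.

\section*{The microscopic model}

There are $N$ agents, with states $\s_i(t)\in\{-1,1\}$ and average $m_N(t)=\frac1N\sum_i\s_i(t)$. Agent $i$ flips her state at rate $\eta+u_i(t)$. Her control $u_i\ge0$ is a predictable function of the past of all the states, bounded on bounded time intervals. She maximizes
\[
\E\int_0^{\infty}e^{-\l t}R_i(t)\,dt,\qquad R_i=\s_i m_N-\frac{u_i^2}{2\mu_{\s_i}(m_N)},
\]
where $\l>0$ and the mobilities $\mu_\pm$ are smooth and positive on $[-1,1]$. The constant $\eta\geq 0$ is a rate of spontaneous flips, as in \cite{HL,HS}. The model of \cite{DST} has $\eta=0$. The \emph{crowding model} is the case
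\[
\mu_\s(m)=\mu(1+\e\s m),\qquad \mu>0,\quad 0<\e<1 .
\]

By an \emph{equilibrium} we always mean an exact subgame perfect equilibrium: after no history can an agent gain by changing her control. It is \emph{symmetric} if all agents in state $\s$ use the same rate $u_\s$, determined by the path of $m_N$. It is \emph{symmetric Markov} if $u_\s$ depends only on $(t,m_N(t))$, and \emph{stationary} if, in addition, it does not depend on $t$. In \cite{DST} the controls depend on time and on the current configuration only, so memory is an enlargement of the strategy space used there.

Fix a symmetric control. Let $n_\s=N(1+\s m_N)/2$ be the number of agents in state $\s$, and $\Lambda_\s=n_\s(\eta+u_\s)$ their total flip rate. For a function $Y$ of the history, let $\dot Y$ be its time derivative between flips, and $Y^\s$ the value it would take if an agent in state $\s$ flipped now. If $n_\s=0$ we put $Y^\s=Y$. The drift of $Y$ is
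\[
\A Y=\dot Y+\sum_\s\Lambda_\s(Y^\s-Y).
\]
The Dynamic Programming Equation for the continuation utility $W_\s$ of an agent in state $\s$ is
\begin{multline*}
\l W_\s=\s m_N+\dot W_\s+(n_\s-1)(\eta+u_\s)(W_\s^\s-W_\s)+\Lambda_{-\s}(W_\s^{-\s}-W_\s)\\
+\max_{\alpha\ge0}\Big[(\eta+\alpha)(W^\s_{-\s}-W_\s)-\frac{\alpha^2}{2\mu_\s}\Big].
\end{multline*}
Put $Z=W_--W_+$ and $w=(W_++W_-)/2$. These equations, with the requirement that $u_\s$ be the maximizer, become
\begin{gather}
u_\s=\mu_\s\Big[\s\,\frac{Z+Z^\s}{2}+w^\s-w\Big]^+,\label{eq:u}\\
\A Z=\l Z+2m_N+G_+-G_-,\qquad \A w=\l w-\tfrac12(G_++G_-),\label{eq:nash}
\end{gather}
where
\[
G_\s=(\eta+u_\s)\,\s Z^\s-\frac{u_\s^2}{2\mu_\s}.
\]
Suppose that $Z$ and $w$ are bounded, locally Lipschitz between flips, and satisfy \eqref{eq:u}--\eqref{eq:nash} after every history. Then $u$ is an equilibrium with utilities $W_\s=w-\s Z/2$. Indeed, $e^{-\l t}W_{\s_i(t)}(t)+\int_0^te^{-\l s}R_i\,ds$ is a supermartingale under any deviation of agent $i$, and a martingale if she does not deviate.

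\section*{The macroscopic model}

In the mean field game a single flip has no effect on $Z$ and $w$. Set
\[
u_\s^*=\mu_\s(m)[\s z]^+,\qquad H_\s=\eta\s z+\tfrac12\mu_\s(m)\big([\s z]^+\big)^2,\qquad r=\tfrac12(H_++H_-).
\]
As in \cite{DST}, the solutions of the game are the bounded solutions, with $|m|\le1$, of
\begin{equation}\label{eq:mfg}
\left\{
\begin{aligned}
\dot z&=f(z,m):=\l z+2m+H_+-H_-,\\
\dot m&=g(z,m):=(1-m)(\eta+u_-^*)-(1+m)(\eta+u_+^*).
\end{aligned}\right.
\end{equation}
The field $F=(f,g)$ is locally Lipschitz, and we denote its flow by $\Phi_t$. Along a bounded solution the value of state $\s$ is $U(z,m)-\s z/2$, where
\[
U(p)=\int_0^\infty e^{-\l t}\,r(\Phi_t(p))\,dt .
\]

We call a bounded solution \emph{attainable} if, for any initial configurations with $m_N(0)\to m(0)$, there are symmetric equilibria, one for each large $N$, such that $(Z,m_N)\to(z,m)$ in probability, uniformly on bounded time intervals.

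A \emph{trapping strip} is a set $S=\{|m|\le1,\ B_-(m)\le z\le B_+(m)\}$, with $B_-<B_+$ smooth, such that $F$ points strictly inward along both graphs:
\begin{equation}\label{eq:trap}
\pm\big[f(B_\pm(m),m)-B_\pm'(m)\,g(B_\pm(m),m)\big]<0\qquad\text{for all }m\in[-1,1].
\end{equation}
Such a strip is forward invariant, so each of its points starts a solution of the mean field game.

\section*{Main results: oscillations with \& without memory}

The proofs of the results in this section are given in Appendices A, B and C.

\subsection*{Exact equilibria in a trapping strip}

\begin{theorem}\label{th:main}
Let $S$ be a trapping strip. Assume either that $\eta>0$, or that $\eta=0$, the model is the crowding model, and $B_-<0<B_+$. For $N$ large, every initial configuration and every $z_0$ with $(z_0,m_N(0))\in S$, there is a symmetric equilibrium with $Z(0)=z_0+O(N^{-2})$ and the following properties.
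\begin{itemize}
\item[(a)] The rates $u_\pm$ depend only on $m_N$, on the time since the last flip, and on a number in $\{0,N^{-2},2N^{-2},\dots,1\}$ that is updated at each flip.
\item[(b)] After every history $(Z,m_N)\in S$. As $N\to\infty$, the quantities $w-U(Z,m_N)$, $W_\pm^\s-W_\pm$ and $u_\s-u_\s^*(Z,m_N)$ tend to zero, uniformly over initial data and histories.
\item[(c)] For all $T,\rho>0$ there is $c>0$ such that, for $N$ large and after any history up to any time $t$,
\[
\P\Big(\sup_{0\le s\le T}\big|(Z,m_N)(t+s)-\Phi_s\big((Z,m_N)(t)\big)\big|>\rho\Big)\le e^{-cN}.
\]
\end{itemize}
In particular, every solution of \eqref{eq:mfg} starting in $S$ is attainable.
\end{theorem}

\subsection*{The crowding model at high mobility}

Consider the crowding model with $\eta=0$. System \eqref{eq:mfg} has three rest points: the origin and two consensus points $Q=(z_Q,-1)$ and $P=-Q$, where $z_Q>0$ solves $f(z_Q,-1)=0$. Following \cite{DST}, we say that mobility is \emph{high} if the stable manifold of $Q$ reaches the line $m=1$ without meeting the axis $z=0$. This part of the manifold is then the graph of a smooth function $\Gamma>0$ on $[-1,1]$.

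\begin{theorem}\label{th:crowd}
In the crowding model with $\eta=0$ and $0<\e<1$, there is $\hat\mu\le101\,\l^2/\e^2$ such that mobility is high if and only if $\mu>\hat\mu$. For every $\mu>\hat\mu$ the following holds.
\begin{itemize}
\item[(a)] \emph{No selection.} The bounded solutions of \eqref{eq:mfg} are those with $-\Gamma(-m)\le z\le\Gamma(m)$, and all of them are attainable.
\item[(b)] \emph{Periodicity.} Every solution with $-\Gamma(-m)<z<\Gamma(m)$, other than the origin, is a non-constant periodic solution or approaches one.
\item[(c)] \emph{Persistence.} For a solution as in (b), the equilibria attaining it can be chosen as follows. There are $a,c,T>0$ such that, for $N$ large and with probability at least $1-e^{-cN}$, the process $m_N$ visits both $(a,1]$ and $[-1,-a)$ in every time interval of length $T$ contained in $[0,e^{cN}]$.
\end{itemize}
\end{theorem}

\subsection*{Equilibria without memory}

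\begin{theorem}\label{th:markov}
Let $\mu_\pm$ be any smooth positive mobilities.
\begin{itemize}
\item[(a)] If $\eta=0$, then in every stationary symmetric Markov equilibrium the path of $m_N$ is almost surely monotone.
\item[(b)] Let $\eta>0$, and let $(z,m)$ be a non-constant bounded solution of \eqref{eq:mfg}. Suppose that, along a sequence of symmetric Markov equilibria with $N\to\infty$, we have $m_N(t)\to m(t)$ in probability for every $t$. Then $\dot m$ vanishes at most once in $(0,\infty)$.
\end{itemize}
\end{theorem}

\begin{corollary}
In the crowding model with $\mu>\hat\mu$ and $\eta>0$ small enough, there is a non-constant periodic solution that is attainable but is not a limit of symmetric Markov equilibria.
\end{corollary}

Why can a clock not replace memory? In a symmetric Markov equilibrium, two societies with the same average at the same time have the same prospects. Since the average moves by single steps, a society that is ahead remains ahead in distribution. Along a cycle, optimal behavior demands the opposite: the society that is ahead on the way up turns earlier, and is below the other on the way down. At the moment when they cross, the two must hold different expectations. The variable $Z$ records this difference.

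\section*{Conclusions}

The periodic behavior found in \cite{DST} does not depend on having infinitely many agents, or on tolerating small optimization errors. In the high mobility regime, a large finite society of exact optimizers with memory can follow any mean field solution, and it can oscillate for an exponentially long time. Crowding matters because it makes the mean field flow contract areas in part of the plane. With constant mobility the divergence of $F$ equals $\l$, and no trapping strip exists.

Some questions remain. Theorem~\ref{th:markov} does not cover time-dependent Markov equilibria when $\eta=0$, nor Markov strategies that use the identities of the agents. We have not determined which solutions are attainable for $\mu\le\hat\mu$, and we make no claim on the number of periodic orbits.

\subsection*{Appendix A. The mean field flow of the crowding model}

In this appendix $\eta=0$ and the model is the crowding model. The field $F$ is odd, and for $z\ge0$
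\[
f=\tfrac\mu2(1+\e m)z^2+\l z+2m,\qquad g=-\mu(1+m)(1+\e m)z .
\]
A \emph{barrier} is a smooth $B>0$ on $[-1,1]$ such that $f-B'g<0$ on its graph. Then $B_+=B$ and $B_-(m)=-B(-m)$ bound a trapping strip. Writing $q=\mu B^2/2$, on the graph of any smooth $B>0$ we have
\begin{equation}\label{eq:q}
f-B'g=(1+\e m)\big[(1+m)q\big]'+2m+\l\sqrt{2q/\mu}.
\end{equation}

\begin{lemma}\label{l:barrier}
Mobility is high if and only if a barrier exists, and this happens exactly for $\mu$ in an interval $(\hat\mu,\infty)$ with $\hat\mu\le101\l^2/\e^2$. In that case there are barriers converging uniformly to $\Gamma$, and the bounded solutions are those with $-\Gamma(-m)\le z\le\Gamma(m)$.
\end{lemma}

\begin{proof}
At $Q$ we have $f_z>0$, $g_z=0$ and $g_m<0$. So $Q$ is a hyperbolic saddle, and its stable manifold is locally a smooth graph $z=\Gamma(m)$.

Let $B$ be a barrier. Since $f(B(-1),-1)<0$, we have $B(-1)<z_Q$. The closed set $\{|m|\le 1,\ z\le B(m)\}$ is forward invariant and does not contain $Q$, so the stable manifold stays above it. There $g<0$ for $m>-1$, so the manifold continues as a graph. The right side of \eqref{eq:q} vanishes for $q=\mu\Gamma^2/2$. Hence $(1+m)\Gamma^2$ stays bounded, and the graph reaches $m=1$.

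Conversely, let mobility be high and put $B=\Gamma-\theta e^{Km}$. Then
\[
f-B'g=-\theta e^{Km}\big[f_z-\Gamma'g_z-Kg\big]+O(\theta^2),
\]
with the bracket evaluated on the graph of $\Gamma$. At $m=-1$ the bracket equals $f_z>0$, and $g<0$ for $m>-1$. So the bracket is positive on $[-1,1]$ for $K$ large, and $B$ is a barrier for all small $\theta>0$.

By \eqref{eq:q}, the set of $\mu$ admitting a barrier is open, and with each value it contains all larger ones. Take $q=1-m+\frac\e3(m-\frac12)^2$. Then $0<q\le\frac{11}4$ and
\[
(1+\e m)\big[(1+m)q\big]'+2m=-\e\Big[m^2(1-\e m)+\frac{1+\e m}4\Big]\le-\frac{15\,\e}{64}.
\]
Thus \eqref{eq:q} is negative when $\mu\ge101\l^2/\e^2$.

Finally, while $z>0$, the difference $D=z-\Gamma(m)$ satisfies
\[
\dot D=D\big[\l+\tfrac\mu2(1+\e m)(z+\Gamma)+\mu(1+m)(1+\e m)\Gamma'\big].
\]
So $D$ cannot change sign. If $D>0$, then $z\ge\min\Gamma>0$ and $m\to-1$. The bracket is eventually larger than $\l/2$, and the solution is unbounded. The lower graph is treated by symmetry.
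\end{proof}

\begin{lemma}\label{l:flow}
Let $S$ be a trapping strip with $B_-<0<B_+$. There are a Euclidean norm $\|\cdot\|$ and $a,\rho_0>0$ such that, with $K_\rho=\{p\in S:\|p\|\ge\rho\}$:
\begin{itemize}
\item[(a)] Every orbit in $S$ other than the origin is a cycle or approaches one. For each $\rho\in(0,\rho_0]$ there is $T$ such that every orbit starting in $K_\rho$ visits $\{m>2a\}$ and $\{m<-2a\}$ before time $T$, and lies in $K_{\rho_0}$ at time $T$.
\item[(b)] $U\in C^1(S)$ and $\nabla U(0)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
The derivative $DF$ is bounded on $S$ and continuous off $\Sigma=\{z=0,\ m\ne0\}$. The eigenvalues of $DF(0)$ solve $s^2-\l s+2\mu=0$, so their real parts lie in $(0,\l)$. Hence there are a scalar product and $\gamma,\rho_0>0$ such that the ball $\{\|p\|\le\rho_0\}$ is contained in $S$, and in this ball
\begin{equation}\label{eq:ball}
\langle F(p),p\rangle\ge\gamma\|p\|^2,\qquad\langle DF(p)V,V\rangle\le(\l-\gamma)\|V\|^2 .
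\end{equation}
Every nonzero orbit leaves the ball and never returns.

By \eqref{eq:trap} at $m=\pm1$, the points $P$ and $Q$ are not in $S$. By the Poincar\'e--Bendixson Theorem every nonzero orbit has a cycle as its limit set. Each cycle surrounds a rest point, hence the ball. So $m$ takes values above $2a$ and below $-2a$ on every cycle, for some fixed $a\in(0,\frac14)$. Compactness of $K_\rho$ gives (a).

Orbits meet $\Sigma$ at isolated times, because $f=2m\neq0$ there. By dominated convergence $\Phi_t$ is $C^1$, and $D\Phi_t$ solves the variational equation. We claim that, after decreasing $\gamma$,
\begin{equation}\label{eq:growth}
\|D\Phi_t\|\le Ce^{(\l-\gamma)t}\quad\text{on }S.
\end{equation}
For the part of an orbit inside the ball this follows from \eqref{eq:ball}. For the remaining part, note that
\[
\operatorname{div}F=\l-\mu\e(|z|+mz).
\]
In $K_{\rho_0}$ the coordinate $m$ crosses $[-2a,2a]$ in every time interval of length $T$, and $|\dot m|\le C|z|$. The integral of $|z|+mz\geq 0$ over such an interval is therefore bounded away from zero, and $\exp\int_0^t\operatorname{div}F\le Ce^{(\l-\gamma)t}$. Moreover $|F|$ is bounded away from zero in $K_{\rho_0}$, and $F(\Phi_t)$ solves the variational equation. Write any other solution as $V=\alpha F+\beta F^\perp$. By Liouville's formula $\beta|F|^2=\det(F,V)$ is proportional to $\exp\int_0^t\operatorname{div}F$, while $\dot\alpha=O(|\beta|)$. This proves \eqref{eq:growth}.

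Since $r$ is $C^1$ and $\nabla r(0)=0$, differentiating under the integral that defines $U$ gives (b).
\end{proof}

\subsection*{Appendix B. Construction of the equilibria}

\emph{Proof of Theorem~\ref{th:main}.} We first solve \eqref{eq:u}--\eqref{eq:nash} with the term $w^\s-w$ in \eqref{eq:u} truncated at a level $\delta\in(0,1]$. We then show that the truncation is inactive. Constants $C$ do not depend on $N$ or $\delta$. The symbol $o(1)$ refers to $N\to\infty$ with $\delta$ fixed, uniformly over all states.

\medskip\noindent
\emph{Step 1: the memory variable.} Parametrize $S$ by
\[
z=\Psi(m,y)=(1-y)B_-(m)+yB_+(m),\qquad y\in[0,1].
\]
Along \eqref{eq:mfg} we have $\dot y=v(m,y):=(f-\Psi_mg)/\Psi_y$. Condition \eqref{eq:trap} says that $v(m,0)>0>v(m,1)$.

Just after a flip, the state will be a pair $j=(m,y_0)$ in the finite set
\[
\mathcal J=\{-1,-1+\tfrac2N,\dots,1\}\times\{0,N^{-2},\dots,1\}.
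\]
The unknowns are functions $y_j(s)$ and $w_j(s)$ of the time $s\geq0$ since that flip. Let $\mathcal K$ be the set of families $(y_j,w_j)_{j\in\mathcal J}$ such that $y_j$ is $L$-Lipschitz with values in $[0,1]$ and $y_j(0)=y_0$, while $w_j$ is $L_N$-Lipschitz with $|w_j|\le C_0$. The three constants are fixed below. The set $\mathcal K$ is convex, and compact for locally uniform convergence.

At a flip the current value of $y$ is rounded to
\[
[y]_s=N^{-2}\big(\lfloor N^2(y+2Ls)\rfloor-\lfloor 2N^2Ls\rfloor\big).
\]
For $y\in[0,1]$ this is a grid point in $[0,1]$ within $N^{-2}$ of $y$. The dependence on $s$ will make our fixed point map continuous.

Fix an element of $\mathcal K$ and a state $(j,s)$. Put $Z=\Psi(m,y_j(s))$ and $w=w_j(s)$. If $n_\s>0$, put
\[
j^\s=\Big(m-\frac{2\s}N,\ [y_j(s)]_s\Big),\qquad Z^\s=\Psi(j^\s),\qquad w^\s=w_{j^\s}(0).
\]
Let $e_\s=w^\s-w$, let $\chi$ be the projection on $[-\delta,\delta]$, and set
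\begin{equation}\label{eq:trunc}
u_\s=\mu_\s(m)\Big[\s\,\frac{Z+Z^\s}2+\chi(e_\s)\Big]^+ .
\end{equation}
This defines $\Lambda_\s$ and $G_\s$. The rates $u_\s$ and the terms $G_\s$ are bounded by a constant depending only on $S$ and on the model. Choose $C_0$ with $|G_\s|\le\l C_0$.

The first equation in \eqref{eq:nash} now reads $\dot y_j=v_j$, where
\[
v_j=\frac1{\Psi_y}\Big[\l Z+2m+G_+-G_--\sum_\s\Lambda_\s(Z^\s-Z)\Big].
\]
If $n_\s>0$ we have $Z^\s-Z=-\frac{2\s}N\Psi_m+O(N^{-2})$. Also $|u_\s-u_\s^*|\le C(\delta+1/N)$. Therefore
\begin{equation}\label{eq:v}
|v_j(s)-v(m,y_j(s))|\le C(\delta+1/N),
\end{equation}
with $C$ independent of $L$ and $L_N$. Choose $L\ge 1$ with $|v_j|\le L$. Take $\delta$ small and $N$ large, so that $v_j>0$ when $y_j=0$ and $v_j<0$ when $y_j=1$.

\medskip\noindent
\emph{Step 2: the fixed point.} Let $\tilde y_j(s)$ be the projection on $[0,1]$ of $y_0+\int_0^sv_j$, and let
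\[
\tilde w_j(s)=\int_s^\infty e^{-\int_s^t(\l+\Lambda_++\Lambda_-)}\Big[\tfrac12(G_++G_-)+\sum_\s\Lambda_\s w^\s\Big](t)\,dt .
\]
The bracket is at most $(\l+\Lambda_++\Lambda_-)C_0$ in absolute value. So $|\tilde w_j|\le C_0$, and $\tilde w_j$ is Lipschitz with a constant $CN$, which we take as $L_N$. Thus $(y,w)\mapsto(\tilde y,\tilde w)$ maps $\mathcal K$ into itself.

The map is continuous. Indeed, let a sequence in $\mathcal K$ converge to $(y,w)$. The function $N^2(y_j(s)+2Ls)$ is strictly increasing, so it is an integer for only countably many $s$. For every other $s$, the successors $j^\s$ are eventually constant along the sequence. All integrands then converge almost everywhere, and dominated convergence applies.

The Schauder--Tychonoff Theorem gives a fixed point. At this point the projection on $[0,1]$ is inactive. If $y_0+\int_0^sv_j$ exceeded $1$ on some interval, then $y_j=1$ and $v_j<0$ there, so it could not have risen above $1$. The same holds at $0$.

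We have obtained a piecewise deterministic Markov process $(j,s)$, which jumps to $(j^\s,0)$ at rate $\Lambda_\s$. It satisfies \eqref{eq:nash} and \eqref{eq:trunc}, and $(Z,m)$ always lies in $S$.

\medskip\noindent
\emph{Step 3: the mean influence of an agent.} For an arbitrary starting state $(j,s)$, write $\mathcal R[Y]=\E\int_0^\infty e^{-\l t}Y_t\,dt$. Dynkin's formula reads $\mathcal R[(\l-\A)Y]=Y_0$. Both $w$ and $\A w$ are bounded by a constant, and $\A(w^2)=2w\A w+\sum_\s\Lambda_\s e_\s^2$. Hence
\begin{equation}\label{eq:energy}
\mathcal R\Big[\sum_\s\Lambda_\s e_\s^2\Big]\le C .
\end{equation}
Let $D_N$ be the supremum of $|w-U(Z,m)|$ over all states. The function $U$ is continuous on $S$, and the jumps of $(Z,m)$ are $O(1/N)$. Therefore
\begin{equation}\label{eq:eD}
\sup|e_\s|\le2D_N+o(1).
\end{equation}
The next two steps show that $D_N\to0$.

\medskip\noindent
\emph{Step 4: the case $\eta>0$.} All individual flip rates lie in an interval $[\eta,C]$. Realize the flips by thinning independent Poisson clocks. Each agent then has a clock of rate $\eta$ that brings her to state $\s$, and a clock of rate $C$ whose rings are the only times at which she can leave it. She is in state $\s$ at time $t$ if the first clock rings in $[(t-1)^+,t]$ and the second does not. Thus
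\begin{equation}\label{eq:bin}
n_\s(t)\text{ stochastically dominates }\operatorname{Bin}(N,p_t),\qquad p_t=(1-e^{-\eta(t\wedge1)})e^{-C}.
\end{equation}
For $\theta>0$, on $\{n_\s\ge\theta N\}$ we have $e_\s^2\le\Lambda_\s e_\s^2/(\eta\theta N)$. By \eqref{eq:energy} and \eqref{eq:bin},
\[
\mathcal R\big[|u_\s-u_\s^*|\big]\le C\int_0^\infty e^{-\l t}\one_{\{p_t\le\theta\}}\,dt+o(1).
\]
Since $\theta$ is arbitrary, the left side is $o(1)$. Hence $\mathcal R[|\A(Z,m)-F(Z,m)|]$ and $\mathcal R[|G_\s-H_\s|]$ are $o(1)$. The martingale part of $(Z,m)$ is $O(N^{-1/2})$ in $L^2$ on bounded intervals. By Gronwall's Lemma, $\E|(Z,m)_t-\Phi_t((Z,m)_0)|=o(1)$ for each $t$. Since $w_0=\mathcal R[\frac12(G_++G_-)]$, we get $D_N\to0$.

\medskip\noindent
\emph{Step 5: the case $\eta=0$.} Now \eqref{eq:energy} says nothing where a rate vanishes. We use Lemma~\ref{l:flow}(b), and the fact that the process spends little time near $\{z=0,\ m\neq0\}$.

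Let $d_N=\sup|\chi(e_\s)|+1/N$. By \eqref{eq:trunc}, $u_\s=\mu_\s[\s Z+c_\s]^+$ with $c_\s=\chi(e_\s)+O(1/N)$. This choice misses the maximum of $\alpha\mapsto\alpha\s Z-\alpha^2/(2\mu_\s)$ over $\alpha\geq0$ by at most $\mu_\s c_\s^2/2$. Hence $|G_\s-H_\s|\le Cd_N^2+o(1)$. Moreover
\[
|\A m-g|\le\mathcal E:=\sum_\s(1+\s m)|u_\s-u_\s^*|\le Cd_N .
\]
Since $U$ is $C^1$, we have $\A U=\nabla U\cdot\A(Z,m)+o(1)$ and $\l U=r+\nabla U\cdot F$. Dynkin's formula for $w-U$ gives
\begin{equation}\label{eq:wU}
|w-U|\le Cd_N^2+\mathcal R\big[|U_m|\,\mathcal E\big]+o(1).
\end{equation}
Fix $\theta\ge2\delta$ and split the term $\mathcal R[|U_m|\,\mathcal E]$ into three regions.
\begin{itemize}
\item On $\{|Z|>2\delta\}$, for $N$ large, the state $\s$ with $\s Z<0$ has $u_\s=u_\s^*=0$. The other state has $u_\s\ge\mu_\s\delta/2$. So $\mathcal E\le C\big(\sum_\s\Lambda_\s e_\s^2/(N\delta)\big)^{1/2}+C/N$, and the contribution is $o(1)$ by \eqref{eq:energy}.
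\item On $\{|Z|\le2\delta,\ |m|\le\theta\}$ the contribution is at most $C\omega(\theta)d_N$, where $\omega(\theta)$ is the supremum of $|\nabla U|$ on $S\cap[-\theta,\theta]^2$. Since $\nabla U(0)=0$, we have $\omega(\theta)\to0$ as $\theta\to0$.
\item For $\{|Z|\le2\delta,\ |m|>\theta\}$, let $\varphi(z)=\delta\arctan(z/\delta)$. Then $|\varphi|\le2\delta$, $0<\varphi'\le 1$, $|z|\varphi'\le\delta$, and $\varphi'\ge\frac15$ for $|z|\le2\delta$. Since $\A Z=2m+O(|Z|+\delta)+o(1)$,
\[
\A\big(m\varphi(Z)\big)=2m^2\varphi'(Z)+O(\delta)+o(1).
\]
Dynkin's formula gives $\mathcal R[m^2\varphi'(Z)]\le C\delta+o(1)$. So this region contributes at most $C\delta\theta^{-2}d_N+o(1)$.
\end{itemize}
Inserting these bounds in \eqref{eq:wU},
\[
D_N\le C\big(\delta+\omega(\theta)+\delta\theta^{-2}\big)d_N+o(1).
\]
Choose $\theta$, and then $\delta$, so that the coefficient of $d_N$ is at most $\frac14$. By \eqref{eq:eD}, $D_N\le\frac12D_N+o(1)$, and so $D_N\to0$.

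\medskip\noindent
\emph{Step 6: conclusion.} By \eqref{eq:eD}, $\sup|e_\s|\to0$. For $N$ large the truncation is inactive at every state, so \eqref{eq:trunc} coincides with \eqref{eq:u}. The state $(j,s)$ is a function of the path of $m_N$ and of the initial $y_0$, whether or not anyone has deviated. Thus the control is an equilibrium for each initial $y_0$. We choose $y_0$ so that $\Psi(m_N(0),y_0)$ is closest to $z_0$. Properties (a) and (b) follow.

By (b), $\A(Z,m)=F(Z,m)+o(1)$ uniformly. The martingale part of $(Z,m)$ has jumps $O(1/N)$ at total rate $O(N)$. By the exponential martingale inequality, it exceeds a fixed level on $[0,T]$ with probability exponentially small in $N$. Gronwall's Lemma gives (c). \qed

\medskip\noindent
\emph{Proof of Theorem~\ref{th:crowd}.} The threshold and the description of the bounded solutions are in Lemma~\ref{l:barrier}. By the same lemma, a point with $-\Gamma(-m)<z<\Gamma(m)$ lies in a trapping strip with $B_-<0<B_+$. Its solution is attainable by Theorem~\ref{th:main}, and Lemma~\ref{l:flow}(a) gives (b). A solution on one of the two graphs is a locally uniform limit of such solutions with the same $m(0)$. It is attainable by a diagonal argument, which completes (a).

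For (c), take $\rho\le\rho_0/2$ such that the initial point lies in $K_{2\rho}$, and take $T$ from Lemma~\ref{l:flow}(a). Suppose that $(Z,m_N)\in K_\rho$ at time $kT$. By Theorem~\ref{th:main}(c), except with probability $e^{-cN}$, the process visits $\{m>a\}$ and $\{m<-a\}$ during $[kT,(k+1)T]$ and is in $K_\rho$ at time $(k+1)T$. A union bound over $k\le e^{cN/2}$ proves (c), with $2T$ in place of $T$ and a smaller $c$. \qed

\subsection*{Appendix C. Symmetric Markov equilibria}

In a symmetric Markov equilibrium each agent faces a Markov control problem. By dynamic programming her value $W_\s(t,m)$ is locally Lipschitz in $t$ and solves the Dynamic Programming Equation, and $u_\s$ is the unique maximizer for almost every $t$. Since the zero control is available, $|W_\s|\le1/\l$. So the rates $u_\s$ are bounded uniformly in $N$.

\medskip\noindent
\emph{Proof of Theorem~\ref{th:markov}(a).} Let $\Theta=W_+(m+\frac2N)-W_-(m)$, which does not depend on time. The rate from $m$ to $m+\frac2N$ is a multiple of $[\Theta]^+$, and the reverse rate is a multiple of $[-\Theta]^+$. So no step can be retraced. \qed

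\medskip\noindent
\emph{Proof of Theorem~\ref{th:markov}(b).} Suppose that $\dot m(t_1)=\dot m(t_2)=0$ with $0<t_1<t_2$. Put $t_0=t_1/2$, $h=N^{-1/2}$ and $X=m_N$. Constants do not depend on $N$. We will compare two independent societies and reach a contradiction.

\medskip\noindent
\emph{Step 1: the influence of an agent is $o(h)$ in mean square.} The bound \eqref{eq:bin} holds here too. So there is a compact interval $I\subset(-1,1)$ with $\P(X_t\notin I)\le2e^{-cN}$ for all $t\ge t_0$. In particular $m(t)\in I$ for these $t$. Put $W_\s=0$ where $n_\s=0$, and let
\[
\Delta=\sum_\s\big(|Z^\s-Z|+|w^\s-w|\big)+N\one_{\{X\notin I\}} .
\]
The drifts of $Z$ and $w$ are $O(1)$ when $X\in I$, and $O(N)$ otherwise. By \eqref{eq:u}--\eqref{eq:nash},
\begin{equation}\label{eq:pert}
\A(Z,X)=F(Z,X)+O(\Delta),\qquad\A w=\l w-r(Z,X)+O(\Delta).
\end{equation}
Let $M^Z$ and $M^w$ be the martingale parts of $Z$ and $w$, started at $t_0$. For each $T$ they are bounded in $L^2$ on $[t_0,T]$. Since $\Lambda_\s\ge cN$ when $X\in I$,
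\begin{equation}\label{eq:var}
N\,\E\int_{t_0}^T\Delta^2\,dt\le C\,\E\big[(M_T^Z)^2+(M_T^w)^2\big]+o(1).
\end{equation}
Hence $\int_{t_0}^T\Delta\to0$ in $L^2$.

Since $f_z\ge\l$, we have $\A(Z-z)=k_t(Z-z)+O(|X-m|+\Delta)$ with $\l\le k_t\le C$. Discounting at rate $k_t$ gives
\[
\E|Z_t-z(t)|\le Ce^{-\l(T-t)}+C\,\E\int_t^T(|X-m|+\Delta)\,ds ,
\]
with $C$ independent of $T$. Letting $N\to\infty$ and then $T\to\infty$, we find $Z_t\to z(t)$ in probability for $t\ge t_0$. In the same way $w_t\to U(z(t),m(t))$. By \eqref{eq:pert} and bounded convergence, $M^Z_T$ and $M^w_T$ tend to zero in $L^2$. So \eqref{eq:var} improves to
\begin{equation}\label{eq:small}
\Big\|\int_{t_0}^T\Delta\,dt\Big\|_{L^2}=o(h).
\end{equation}
From now on $T=t_2+1$.

\medskip\noindent
\emph{Step 2: two copies and a one-sided bound.} Let $(Z',X')$ be an independent copy of $(Z,X)$, and let $(\F_t)$ be the joint filtration. Put $x=X-X'$ and $y=Z-Z'$, and let $\Delta$ now be the sum over both copies. The Markov property enters through the following fact:
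\begin{equation}\label{eq:meet}
x\text{ cannot change sign without hitting }0,\quad\text{and}\quad y=0\text{ whenever }x=0 .
\end{equation}
On $I$ we have $g_z\le-b$ for some $b>0$. So \eqref{eq:pert} gives
\begin{equation}\label{eq:xy}
\A x=-\beta_ty+O(|x|+\Delta),\quad b\le\beta_t\le C,\qquad\A y=O(|x|+|y|+\Delta).
\end{equation}
Let $M$ be the martingale part of $x$, started at $t_0$, and put
\[
R_0=\sup_{[t_0,T]}|M|+\int_{t_0}^T\Delta\,dt,\qquad R=\sup_{t_0\le t\le T}\E[R_0\mid\F_t]\ge R_0 .
\]
By Doob's inequality $\|R\|_{L^2}\le Ch$.

Let $L\ge0$, and suppose that $x>0$ and $y\ge-Lx$ on an interval $[s,t)\subset[t_0,T]$. Then $\A x\le-b|y|+C_Lx+C\Delta$ there, and $x_t\ge0$. Gronwall's Lemma gives
\begin{equation}\label{eq:gron}
\sup_{[s,t]}x+\int_s^t|y|\le C_L(x_s+R_0).
\end{equation}
We deduce an analogue of Oleinik's one-sided estimate:
\begin{equation}\label{eq:ole}
\operatorname{sign}(x_t)\,y_t\le C(|x_t|+R)\qquad\text{for all }t\in[t_0,t_2].
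\end{equation}
By symmetry and right continuity it suffices to fix $t$ and work on $\{x_t>0,\ y_t>0\}$. Let $\tau$ be the first time after $t$ at which $y\le0$, capped at $t+1$. By \eqref{eq:meet}, $x>0$ before $\tau$. Dynkin's formula for $(t+1-s)y_s$ gives $y_t\le C\,\E[\int_t^\tau(x+y+\Delta)\mid\F_t]$. Now \eqref{eq:gron} yields \eqref{eq:ole}.

\medskip\noindent
\emph{Step 3: the copies separate with a slope bounded from below.} We show that there are constants $\kappa,K>0$ and, for each large $N$, a stopping time $\nu$ and an event $A\in\F_\nu$ such that
\begin{equation}\label{eq:sep}
\P(A)\ge\tfrac15,\qquad\text{and on }A:\quad t_0\le\nu\le t_1,\quad x_\nu\ge\kappa h/2,\quad y_\nu\ge-Kx_\nu .
\end{equation}

Let $\kappa\le1$, let $\rho$ be the first time $t\geq t_0$ with $|x_t|\ge\kappa h$, and let $t'=(t_0+t_1)/2$. Each copy jumps at rate at least $\eta N$. By \eqref{eq:xy} and \eqref{eq:ole}, before $\rho\wedge t'$ we have
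\[
\A(x^2)\ge8\eta h^2-C\kappa h(\kappa h+R+\Delta).
\]
Up to that time $x^2$ increases by at most $(\kappa h+2/N)^2$. Hence $\P(\rho>t')\le C\kappa+o(1)$. The copies are exchangeable, so we can fix $\kappa$ such that $A_0=\{\rho\le t',\ x_\rho>0\}$ has probability at least $\frac25$ for $N$ large.

Work on $A_0$ and put $Y=-y$. Let $\nu$ be the first time $t\geq\rho$ with $Y_t\le Kx_t$. By \eqref{eq:meet}, $Y>Kx>0$ on $[\rho,\nu)$. For all large $K$, \eqref{eq:xy} gives $\A x\ge\frac b2Y-C_1\Delta$ there, with $C_1$ independent of $K$. Let $\nu'$ be the first time $t\geq\rho$ with $|M_t-M_\rho|+C_1\int_\rho^t\Delta\ge\kappa h/2$. Then
\begin{equation}\label{eq:lower}
x_t\ge\frac{\kappa h}2+\frac b2\int_\rho^tY\qquad\text{for }\rho\le t\le\nu,\ t<\nu' .
\end{equation}
By Doob's inequality and \eqref{eq:small}, $\P(A_0,\ \nu'\le\rho+\theta)\le C\theta/\kappa^2+o(1)$. Fix $\theta\in(0,t_1-t']$ such that this is at most $\frac1{10}$ for $N$ large.

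Put $\bar\nu=\nu\wedge\nu'$ and $A_1=A_0\cap\{\bar\nu>\rho+\theta\}$. We show that $\P(A_1)\le C/K$. In this paragraph and the next, constants may depend on $\kappa$ and $\theta$ but not on $K\ge1$. Let $s=\rho+s'$ with $s'\in[0,\theta]$ fixed. On $A_0\cap\{s<\bar\nu\}$ define $\phi(t)=\E[Y_t\one_{\{t<\bar\nu\}}\mid\F_s]$ for $s\le t\le\rho+\theta$. We have
\[
Y_t\one_{\{t<\bar\nu\}}=Y_{t\wedge\bar\nu}+y_{\bar\nu}\one_{\{\bar\nu\le t\}} .
\]
Before $\bar\nu$ we have $0<x\le Y$, so both $\A Y$ and $\A x$ are $O(Y+\Delta)$. On $\{\bar\nu\le t\}$, \eqref{eq:meet} and \eqref{eq:ole} give
\[
y_{\bar\nu}\le C(x_{\bar\nu}+R)\le C\Big(Y_s+\int_s^{\bar\nu}Y+R\Big).
\]
Therefore $\phi(t)\le C(Y_s+\E[R\mid\F_s])+C\int_s^t\phi$. Also $Y_s\ge\kappa h/2$ by \eqref{eq:lower}. Gronwall's Lemma now gives $\E[\one_{A_1}Y_{\rho+\theta}/Y_s]\le C$.

On the other hand, on $A_1$, \eqref{eq:lower} and the Cauchy--Schwarz inequality give
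\[
Y_{\rho+\theta}\int_\rho^{\rho+\theta}\frac{ds}{Y_s}\ \ge\ \frac{Kb}2\int_\rho^{\rho+\theta}Y_s\,ds\int_\rho^{\rho+\theta}\frac{ds}{Y_s}\ \ge\ \frac{Kb\theta^2}2 .
\]
Taking expectations, $\P(A_1)\le C/K$. Fix $K$ such that this is at most $\frac1{10}$. Then $A=A_0\cap\{\nu\le\rho+\theta,\ \nu<\nu'\}$ satisfies \eqref{eq:sep}.

\medskip\noindent
\emph{Step 4: the linearized system.} The solution is not constant and $f(0,m)=2m$, so the zeros of $z(t)$ are isolated. Thus $J(t)=DF(z(t),m(t))$ is bounded and defined for almost every $t$. On $A$, let $(\zeta,\xi)$ solve
\[
\dot\zeta=f_z\zeta+f_m\xi,\qquad\dot\xi=g_z\zeta+g_m\xi,\qquad(\zeta,\xi)(\nu)=(-K-1,\,1),
\]
where the coefficients are the entries of $J(t)$. The pair $(\dot z,\dot m)$ is a nonzero solution of the same linear system.

Suppose that $\xi>0$ on $[t_1,t_2]$. The Wronskian $\dot z\xi-\dot m\zeta$ is nonzero at $t_1$, hence everywhere. So $(\dot m/\xi)'=g_z(\dot z\xi-\dot m\zeta)/\xi^2$ has a constant strict sign, which contradicts $\dot m(t_1)=\dot m(t_2)=0$. Thus $\xi$ has a first zero $t_*\in(\nu,t_2]$, and $\zeta(t_*)>0$ because $g_z\le-b$. On $[\nu,t_*)$ the ratio $p=\zeta/\xi$ satisfies
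\[
\dot p=f_m+(f_z-g_m)p-g_zp^2\ge-C(1+|p|).
\]
So $p\ge-L$ there, for a constant $L$.

Define
\[
\ell_t=\exp\Big(-\int_\nu^t\operatorname{tr}J\Big)\,(\xi_ty_t-\zeta_tx_t).
\]
By \eqref{eq:sep}, $\ell_\nu\ge x_\nu\ge\kappa h/2$. The quantity $\ell$ would be constant if $(y,x)$ solved the linear system. By \eqref{eq:pert},
\[
|\A\ell|\le C\omega_t(|x|+|y|)+C\Delta,\qquad
\omega_t=\frac{|F(Z,X)-F(Z',X')-J(t)(y,x)|}{|x|+|y|},
\]
with $\omega_t=0$ if $x=y=0$. The process $\omega$ is bounded. By Step 1 it tends to zero in probability at every $t\geq t_0$ with $z(t)\ne0$.

Let $\tau$ be the first time after $\nu$ at which $\ell\le0$. By \eqref{eq:meet}, $x>0$ on $[\nu,\tau)$. Since $\xi(t_*)=0<\zeta(t_*)$, it follows that $\tau\le t_*$. On $[\nu,\tau)$ we thus have $y>px\ge-Lx$, so \eqref{eq:gron} and \eqref{eq:ole} give $|x|+|y|\le C(x_\nu+R)$. Apply Dynkin's formula to $\ell$ between $\nu$ and $\tau$, use $\ell_\tau\le0$, and divide by $x_\nu$. We obtain
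\[
\frac15\le\E\Big[\one_A\frac{\ell_\nu}{x_\nu}\Big]\le C\,\E\Big[\Big(1+\frac Rh\Big)\int_{t_0}^{t_2}\omega_t\,dt\Big]+\frac Ch\,\E\int_{t_0}^{t_2}\Delta\,dt .
\]
The first term on the right tends to zero by the Cauchy--Schwarz inequality, and the second by \eqref{eq:small}. This is a contradiction. \qed

\medskip\noindent
\emph{Proof of the Corollary.} Take a strip defined by a barrier for $\eta=0$. A positive $\eta$ adds $2\eta(z,-m)$ to $F$. For $\eta$ small, \eqref{eq:trap} still holds, the first inequality in \eqref{eq:ball} holds with $\gamma/2$, and $F$ has no zero in $K_{\rho_0}$. The Poincar\'e--Bendixson Theorem gives a cycle in the strip. It is attainable by Theorem~\ref{th:main}. Along it $\dot m$ vanishes infinitely often, so Theorem~\ref{th:markov}(b) applies. \qed

\end{document}
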